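# The tight bound on Lyapunov rank without Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyapunov rank of a cone counts the independent bilinear equations satisfied by its complementary pairs. Orlitzky showed that a proper cone in $\mathbb{R}^n$ has Lyapunov rank at most $(n^2-n)/2+1$, the value attained by the Lorentz cone. His proof, like an earlier proof by Isaev of an equivalent inequality, rests on the theory of Lie groups. We prove the same theorem directly from the definition, by minimizing and maximizing a quadratic form over a base of the cone.

## 1 Preliminaries

Optimality conditions in cone programming call for a pair of orthogonal vectors, one in a cone and one in its dual. Such pairs often satisfy further bilinear equations. In the nonnegative orthant, for instance, each product $x_is_i$ vanishes separately. Rudolf, Noyan, Papp, and Alizadeh [6] proposed counting these equations, and Gowda and Tao [2] named the count the Lyapunov rank.

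We work in $\mathbb{R}^n$, $n\ge 1$, with the usual inner product. A cone $K$ is *proper* if it is closed and convex, contains no line, and has nonempty interior. Its *dual cone* and *complementarity set* are

$$
\begin{aligned}
K^* &:= \{s\in\mathbb{R}^n \mid \langle x,s\rangle\ge 0 \text{ for all } x\in K\},\\
C(K) &:= \{(x,s)\in K\times K^* \mid \langle x,s\rangle=0\}.
\end{aligned}
$$

The vector space of *Lyapunov-like* matrices on $K$ is

$$
\mathbf{LL}(K) := \{L\in\mathbb{R}^{n\times n} \mid \langle Lx,s\rangle=0 \text{ for all } (x,s)\in C(K)\},
$$

and the *Lyapunov rank* is $\beta(K):=\dim \mathbf{LL}(K)$. The extremal example is the *Lorentz cone*

$$
\mathcal{L}^n_+ := \{(t,u)\in\mathbb{R}\times\mathbb{R}^{n-1} \mid \|u\|\le t\}.
$$

It is proper, and it equals its own dual by the Cauchy–Schwarz inequality.

## 2 Motivation and background results

The upper bounds $n^2-n$ of Gowda and Tao [2] and $(n-1)^2$ of Orlitzky and Gowda [5] were superseded when Orlitzky [4] proved the tight bound $(n^2-n)/2+1$ for proper cones. Isaev [3, Lemma 2.1] had earlier obtained that bound, in a paper on complex manifolds, for the dimension of the linear automorphism group $\operatorname{Aut}(K)$. Both authors argue that the stabilizer of an interior point is compact, hence conjugate to a subgroup of $O(n-1)$, while the orbit of the point has dimension at most $n$.

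Isaev's version is the most concise that we know of. It takes only a paragraph, but as a proof about Lyapunov rank it depends on four substantial results:

1. Lyapunov-like matrices exponentiate to automorphisms, so that $\mathbf{LL}(K)$ is the Lie algebra of $\operatorname{Aut}(K)$ [2, 7].
2. Closed subgroups of Lie groups are Lie groups.
3. A compact matrix group preserves some inner product.
4. The dimensions of an orbit and its stabilizer add up to that of the group.

The proof below uses none of these, nor any group or matrix exponential. The idea is to consider a quadratic function on a compact cross-section of $K$. Within the hyperplane of the cross-section, its gradient is normal to the cross-section at a minimizer and at a maximizer. If the gradient is given by a Lyapunov-like matrix, then it is also orthogonal to every normal, so it vanishes at both points. But a quadratic function has at most one critical value. The minimum therefore equals the maximum, and the function is constant. Quadratic functions of $n-1$ variables, modulo constants, form a space of dimension $(n^2+n)/2-1$, and this is exactly the codimension that we need.

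Bounding the codimension of $\mathbf{LL}(K)$ by means of complementary pairs is the strategy of the earlier papers [2, 5, 6], and cross-sections motivate the argument in [4]. Our contribution is Lemma 1, which we have not seen elsewhere.

Two standard facts are needed, and we include their proofs. The first supplies the cross-section.

**Proposition 1.** *If $K$ is a proper cone in $\mathbb{R}^n$, then there is a unit vector $e$ such that the convex set*

$$
B:=\{z\in K \mid \langle z,e\rangle=1\}
$$

*is nonempty and compact, and $K$ consists of the nonnegative multiples of points of $B$.*

*Proof.* The convex hull of the unit vectors in $K$ is compact, and it misses the origin because $K$ contains no line. Its point $p$ of least norm satisfies $\langle u,p\rangle\ge\|p\|^2>0$ for every $u$ in the hull. With $e:=p/\|p\|$ we get $\langle z,e\rangle\ge\|p\|\,\|z\|$ for all $z\in K$, and the claims follow. ∎

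The second is the first-order optimality condition on $B$. When $B$ is a simplex, it is the Karush–Kuhn–Tucker condition for a standard quadratic program [1].

**Proposition 2.** *Let $K$, $e$, and $B$ be as in Proposition 1, and let $S$ be a symmetric matrix. If $q(z):=\langle Sz,z\rangle$ attains its minimum $\lambda$ over $B$ at $x$, then $(x,\,Sx-\lambda e)\in C(K)$.*

*Proof.* For $z\in B$, the segment from $x$ to $z$ lies in $B$. The derivative of $q$ at $x$ in the direction $z-x$ is therefore nonnegative, which gives

$$
0\le\langle Sx,z-x\rangle=\langle Sx,z\rangle-\lambda=\langle Sx-\lambda e,z\rangle .
$$

Since $B$ generates $K$, we have $Sx-\lambda e\in K^*$. Taking $z=x$ shows that this vector is orthogonal to $x$. ∎

## 3 Main results

We begin with the Lorentz cone. Its rank was computed by Gowda and Tao [2], and we need only the easy half of that computation.

**Proposition 3.** $\beta(\mathcal{L}^n_+)\ge (n^2-n)/2+1$.

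*Proof.* Let $J:=\operatorname{diag}(1,-1,\dots,-1)$. A complementary pair of nonzero vectors can be scaled to $x=(1,u)$ and $s=(1,v)$, where $\|u\|,\|v\|\le1$ and $\langle u,v\rangle=-1$. Then $\|u+v\|^2\le0$, so $s=Jx$. For every skew-symmetric $A$ it follows that

$$
\langle JAx,s\rangle=\langle JAx,Jx\rangle=\langle Ax,x\rangle=0 .
$$

The matrices $JA$ thus form a subspace of $\mathbf{LL}(\mathcal{L}^n_+)$ of dimension $(n^2-n)/2$. The identity is also Lyapunov-like, and it lies outside this subspace because $J$ is not skew-symmetric. ∎

The upper bound comes from the following lemma.

**Lemma 1.** *Let $K$ be a proper cone in $\mathbb{R}^n$, let $e$ and $B$ be as in Proposition 1, and let $P:=I-ee^T$ be the orthogonal projection onto $e^\perp$. If $S$ is symmetric and $PS\in\mathbf{LL}(K)$, then $S$ is a multiple of $ee^T$.*

*Proof.* Let $\langle Sz,z\rangle$ attain its minimum $\lambda$ over $B$ at $x$, and its maximum $\mu$ at $y$. Since $PS$ is Lyapunov-like, Proposition 2 gives

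$$
0=\langle PSx,\,Sx-\lambda e\rangle=\|PSx\|^2 .
$$

So $Sx$ is a multiple of $e$, and taking the inner product with $x$ shows that $Sx=\lambda e$. The same argument applied to $-S$ gives $Sy=\mu e$. By the symmetry of $S$,

$$
\lambda=\langle Sx,y\rangle=\langle x,Sy\rangle=\mu .
$$

Hence the quadratic form of the symmetric matrix $S-\lambda ee^T$ vanishes on $B$, and by homogeneity on $K$. A polynomial that vanishes on a set with nonempty interior is zero, so $S=\lambda ee^T$. ∎

**Theorem 1** (Orlitzky [4], Theorem 6)**.** *Every proper cone $K$ in $\mathbb{R}^n$ satisfies*

$$
\beta(K)\le\beta(\mathcal{L}^n_+)=\frac{n^2-n}{2}+1 .
$$

*Proof.* Consider the linear map $S\mapsto PS+\mathbf{LL}(K)$ from the symmetric matrices to the quotient space $\mathbb{R}^{n\times n}/\mathbf{LL}(K)$. By Lemma 1 its kernel has dimension at most one, so

$$
\frac{n^2+n}{2}-1\le n^2-\beta(K).
$$

This rearranges to $\beta(K)\le(n^2-n)/2+1$. The bound applies in particular to $\mathcal{L}^n_+$, where Proposition 3 makes it an equality. ∎

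**Remark.** Orlitzky works with the equivalent definition $\beta(K)=\dim\operatorname{Lie}(\operatorname{Aut}(K))$, where the Lie algebra consists of those $L$ with $\exp(tL)K=K$ for all real $t$. Theorem 1 yields that form of the statement too, without citing the equivalence.

If $L$ is in the Lie algebra and $(x,s)\in C(K)$, then $t\mapsto\langle\exp(tL)x,s\rangle$ is nonnegative and vanishes at $t=0$. Its derivative there, $\langle Lx,s\rangle$, is zero. Thus $\operatorname{Lie}(\operatorname{Aut}(K))\subseteq\mathbf{LL}(K)$, and the upper bound carries over.

For equality, let $A$ be skew-symmetric. The flow $\exp(tJA)$ preserves $\langle Jz,z\rangle$, whose derivative along the flow is $2\langle Az,z\rangle=0$. The flow therefore preserves the interior of $\mathcal{L}^n_+$, which is a connected component of $\{z\mid\langle Jz,z\rangle>0\}$, and hence the cone itself. So the matrices $JA$ of Proposition 3 belong to $\operatorname{Lie}(\operatorname{Aut}(\mathcal{L}^n_+))$, as does the identity.
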